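# Transformers with RL or SFT Provably Learn Every Boolean Circuit, One Rollout at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Lyu et al. (2026) showed that a one-layer transformer fine-tuned with process rewards learns sparse Boolean functions through Chain-of-Thought. Their theorem assumes uniform inputs, one gate repeated along a tree, an attention mask built from that tree, exact gradients, and a separation condition. We prove learnability without these five assumptions. Consider any circuit of AND, OR and PARITY gates and their negations, with $N$ inputs and gates in total. A sign policy gradient method using one rollout per update makes $O(\log N)$ mistakes per AND or OR gate, and $O(N\log N)$ expected mistakes per PARITY gate. These bounds hold for every input sequence, at every depth, under the plain causal mask. They cover distributions on which exact gradient ascent fails forever. With uniform inputs and random exploration, an AND/OR circuit is recovered exactly from $O(\log N)$ rollouts, which is optimal for circuits of polynomial size. Exact learning from ground-truth chains can instead require exponentially many examples. We also prove that supervised fine-tuning converges on every circuit without teacher forcing or filtering.

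## 1 Introduction

Large language models solve many multi-step problems by writing out intermediate steps, a practice known as Chain-of-Thought (CoT; Wei et al., 2022). This skill is usually taught after pretraining, either by supervised fine-tuning (SFT) on correct chains or by reinforcement learning (RL) against a verifier.

Boolean functions are a standard test case for the theory of this process. Kim and Suzuki (2025) and Wen et al. (2025) proved that CoT supervision lets a one-layer transformer learn sparse parity. Lyu et al. (2026) treated RL with process rewards. Their main theorem says that one step along the sign of the exact policy gradient recovers the correct attention pattern, provided the gradient is larger at relevant positions than at irrelevant ones. They check this *separation condition* for PARITY, AND and OR on uniform inputs. They list finite samples, imperfect rewards, the structured mask and the narrow function class as limitations.

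Adding concentration bounds to their argument cannot remove these limitations. We show that separation can fail for a single parity gate, and that their update needs exponentially many rollouts for $k$-AND. We therefore analyze many small updates, each based on one rollout. We keep their attention layer and their verifier. We add a margin to the activation, put a floor under the attention scores, and use a new randomized gradient estimator.

**Our contribution.** Let the circuit have $d$ inputs and $K$ gates, and let $N=d+K$.

- **RL learns every circuit on every input distribution** (Theorem 3.1). The expected process reward reaches $1-\epsilon$ after $O(\epsilon^{-1}\log N)$ rollouts, or $O(\epsilon^{-1}N\log N)$ if parity gates occur. The theorem also allows corrupted rewards.
- **All steps are recovered simultaneously from few rollouts** (Theorem 3.2). With uniform inputs and exploration, we obtain the attention guarantee of Lyu et al. for every circuit. In the absence of parity gates, our bounds for recovery and for whole-chain error have matching lower bounds (Proposition 3.3).
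- **SFT also learns every circuit** (Theorem 3.4). For exact learning of $k$-AND, however, every SFT method needs $\Omega(2^k)$ examples, while RL needs $O(\log d)$ rollouts (Proposition 3.5).

| | Lyu et al. (2026), Thm. 3.1 | Theorem 3.1 below |
|---|---|---|
| Target | one gate repeated along a balanced tree | any circuit, mixed gates |
| Inputs | uniform | arbitrary, even adaptive |
| Mask | built from the tree | causal mask suffices |
| Gradient | exact | one rollout |
| Separation condition | required | not required |

**Comparison with related works.** For parity with teacher forcing on uniform inputs, Kim and Suzuki (2025) use $d^{2+\epsilon}$ examples, and Wen et al. (2025) use $\widetilde O(d)$ examples for a restricted range of $k$. We obtain $O(d\log d\log k)$ for every tree and every $k$, and $O(\log d)$ on the data distribution of Wen et al. The networks and optimizers differ, and Wen et al. also train the feedforward layer.

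Mousavi-Hosseini and Erdogdu (2026) give mistake bounds for policy gradient on *linear* autoregressive models under a margin condition. Parity gates are not linearly separable in the tokens. For AND and OR gates, our update reduces to a normalized form of Winnow (Littlestone, 1988), and we use its classical analysis. The treatment of parity gates is the main technical novelty. Appendix C gives further credits.

**Organization.** Section 2 defines the model. Section 3 treats RL and then SFT. Section 4 specializes to PARITY, AND and OR. Proofs are in Appendices D–F.

## 2 Setup

### 2.1 Boolean Circuits and the Decomposition

**Definition 2.1 (Circuit).** Positions $1,\dots,d$ hold an input $\mathbf x\in\{\pm1\}^d$, where $d\ge2$. Each position $j\in\{d+1,\dots,N\}$ has two distinct *relevant positions* $a_j,b_j<j$ and a gate
$$
\phi_j(u,v)=\begin{cases}o_j,&u=v\in S_j,\\-o_j,&\text{otherwise,}\end{cases}
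$$
where $o_j\in\{\pm1\}$ and $\emptyset\ne S_j\subseteq\{\pm1\}$. The *ground-truth chain* $\tilde{\mathbf z}(\mathbf x)$ starts with $\mathbf x$ and continues with $\tilde z_j=\phi_j(\tilde z_{a_j},\tilde z_{b_j})$. The *depth* $T$ is the largest number of gates on a directed path.

This covers all six nonconstant symmetric gates on two bits:

| $S_j$ | $o_j=+1$ | $o_j=-1$ | Class |
|---|---|---|---|
| $\{+1\}$ | AND | NAND | threshold gate |
| $\{-1\}$ | NOR | OR | threshold gate |
| $\{\pm1\}$ | $uv$ | $-uv$ | parity gate |

As in Lyu et al., the gate types are built into the network and the wiring is unknown. NAND alone simulates any circuit of fan-in two with constant overhead, so one fixed activation suffices for all functions. Distinctness of $a_j,b_j$ is harmless: if $c=\mathrm{NAND}(u,v)$, then $\mathrm{NAND}(c,\mathrm{NAND}(u,c))$ is a copy of $u$.

### 2.2 Transformer and Chain-of-Thought

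**Self-attention.** We use the positional attention layer of Lyu et al. Position $j$ sees a set $V_j\subseteq[j-1]$ containing $a_j$ and $b_j$. All our learning guarantees hold for any such mask, including the causal mask $V_j=[j-1]$. Given the prefix $z_1,\dots,z_{j-1}$, the layer computes
$$
\sigma_j^p=\frac{e^{W_{p,j}}}{\sum_{p'\in V_j}e^{W_{p',j}}},\qquad \xi_j=\sum_{p\in V_j}\sigma_j^pz_p .
$$
The target attention $\sigma_j^\star$ puts mass $1/2$ on each of $a_j$ and $b_j$.

**Feedforward layer.** Fix a margin $\gamma\in(0,1/4]$ and let
$$
w(u)=\min\Big\{1,\max\Big\{0,\frac{u-\gamma}{1-2\gamma}\Big\}\Big\}.
$$
Put $h=w$ for threshold gates and $h=w^2$ for parity gates. Position $j$ has one neuron for each $s\in S_j$, which fires independently with probability $h(s\xi_j)$. At most one of these probabilities is nonzero. The token $z_j$ is $o_j$ if a neuron fires, and $-o_j$ otherwise.

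At $\gamma=0$, the probability of the token $+1$ would be $\max(\xi,0)$ for AND, $1+\min(\xi,0)$ for OR, and $\xi^2$ for PARITY. These are exactly the activations of Lyu et al.

**Chain-of-Thought.** A *rollout* samples $z_{d+1},\dots,z_N$ in order. *Greedy decoding* takes the more probable token at each position. For a given input distribution, the whole-chain error of a rollout is
$$
\operatorname{err}(W)=\Pr[\mathbf z\ne\tilde{\mathbf z}(\mathbf x)].
$$

## 3 Provable Learning without a Separation Condition

We use the constants
$$
\tau=\tanh\gamma,\qquad \kappa=\gamma^4/4,\qquad L=\ln(8N/\kappa),\qquad \alpha=\kappa/(2L).
$$
For a threshold gate put $M_j=4\gamma^{-2}\ln N$ and $H_j=9/\gamma$. For a parity gate put $M_j=H_j=32NL/\kappa^2$. Let $M=\max_jM_j$ and $H=\max_jH_j$. For constant $\gamma$, $M_j$ is $O(\log N)$ in the first case and $O(N\log N)$ in the second.

### 3.1 RL Fine-tuning of the Transformer

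**Problem setup.** The verifier checks each token against the *generated* prefix. It computes $\bar z_j=\phi_j(z_{a_j},z_{b_j})$ and reports $r_j=z_j\bar z_j$. The expected process reward is $\mathcal R(W)=\mathbb E[\frac1K\sum_jr_j]$.

Training starts from $W(0)=\mathbf 1$, and $W(i)$ denotes the weights after $i$ rollouts. After a rollout, every column $j$ with $r_j=-1$ receives the following *update*.

1. **Select a neuron** $s\in S_j$. A threshold gate has only one, and we set $\pi(s)=1$. For a parity gate, draw $s$ with probability $\pi(s)=(1+s\tau\xi_j)/2$.
2. **Take a sign step.** Let $\omega=-s$ if neuron $s$ fired, and $\omega=s$ otherwise. Add $\gamma\omega z_p$ to $W_{p,j}$ for every $p\in V_j$.
3. **Apply the floor.** Recompute $\sigma_j$ and set $W_{p,j}=\ln\max\{\sigma_j^p,\alpha/N\}$.

Step 2 follows the sign of the REINFORCE estimator
$$
\hat g_j=\frac{r_j-1}{\pi(s)}\,\nabla_{W_{\cdot,j}}\ln\Pr[\text{state of neuron }s\mid\text{prefix}]. \tag{1}
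$$
Where $h$ is flat, the sign is defined by giving $h$ a vanishing positive slope. For each positive slope, (1) is an unbiased estimator of the immediate-reward policy gradient used by Lyu et al., up to the factor $1/K$ (Lemma D.1).

**Intuitive analysis.** On a single rollout, a sign step multiplies each attention score by $e^{\pm\gamma}$ and renormalizes. We measure progress by $G=2(\sigma_j^{a_j}\sigma_j^{b_j})^{1/2}\le1$. A mistake at a threshold gate reveals which way $\xi_j$ should move, so it increases $G$ by a fixed factor.

A parity gate is harder. When it wrongly stays silent, we learn that its relevant tokens agree, but not their common sign. The learner must guess a direction. The probabilities in step 1 make this guess a fair bet for $G$, whatever the other tokens are. Each mistake therefore either increases $G$ or stakes part of it at fair odds. The floor prevents ruin, and about $N$ attempts suffice to take $G$ from about $1/N$ to a constant.

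**Theorem 3.1 (Learnability via RL fine-tuning).** *Fix any circuit and any $\gamma\in(0,1/4]$. Let the inputs form any infinite sequence, where each input may depend on the whole past. Let $X_j$ be the number of rollouts with $z_j\ne\bar z_j$.*

1. *For every gate, $\mathbb EX_j\le M_j$. For a threshold gate, $X_j\le M_j$ always.*
2. *If the inputs are i.i.d. from any distribution, then*
$$
\sum_{i\ge0}\mathbb E\big[1-\mathcal R(W(i))\big]\le2M,\qquad \sum_{i\ge0}\mathbb E\big[\operatorname{err}(W(i))\big]\le\sum_jM_j .
$$
*Almost surely, $W(i)$ is eventually constant and has zero error.*
3. *If an adversary who sees each rollout flips the reported value of $r_j$ a total of $C_j$ times, then $\mathbb EX_j\le M_j+H_j\,\mathbb EC_j$.*

Pick one of the first $n$ iterates uniformly at random. Its expected reward is at least $1-\epsilon$ once $n\ge2M/\epsilon$. Its expected whole-chain error is at most $\epsilon$ once $n\ge KM/\epsilon$. Neither bound involves the depth.

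The attention pattern cannot be identified under every distribution, since two positions may always carry the same token. For this goal we use uniform inputs and *exploration*. Independently at each position $j$, with probability $1/2$, the token is a uniformly random bit and column $j$ is not updated. We output the averaged attention $\bar\sigma_j=\frac1n\sum_{i<n}\sigma_j(i)$, realized by the logits $\ln\bar\sigma_j$.

**Theorem 3.2 (Simultaneous recovery).** *Fix any circuit and $\epsilon,\delta\in(0,1/2)$. Use uniform inputs, exploration and $\gamma=\epsilon/5120$. With probability at least $1-\delta$,*
$$
\max_j\|\bar\sigma_j-\sigma_j^\star\|_1\le\epsilon \tag{2}
$$
*holds after $n$ rollouts, where*
$$
n=\begin{cases}O\big(\epsilon^{-4}\log(N/\delta)\big)&\text{if all gates are threshold gates,}\\ O\big(\epsilon^{-10}N\log(N/\epsilon)\log(K/\delta)\big)&\text{in general.}\end{cases}
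$$
*If (2) holds with $\epsilon=1/4$, greedy decoding produces the correct chain on all $2^d$ inputs.*

Inequality (2) is the conclusion of the main theorem of Lyu et al. At $\epsilon=1/4$, the two largest scores of each column are already at the relevant positions, so rounding gives $\sigma^\star$ exactly.

Every function of $k$ bits has a NAND circuit of size $O(2^k)$. Given the verifier of that circuit, *every* $k$-sparse function is thus learned exactly from $O(k+\log d)$ rollouts.

**Proposition 3.3 (Optimality).** *Consider depth-one circuits of AND gates, and any learner that sees the ground-truth chains of $n$ i.i.d. inputs.*

1. *Let $d\ge9$, $K\le\sqrt d$ and $\epsilon\le1/4$. For some input distribution, expected whole-chain error at most $\epsilon$ on all such circuits requires $n=\Omega(\epsilon^{-1}K\log d)$.*
2. *Achieving (2) with $\epsilon=1/4$ and probability $1/2$ on all such circuits requires $n\ge\log_2\binom d2-1$.*

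At depth one the ground-truth chain determines all rewards, so both lower bounds apply to RL.

### 3.2 SFT of the Transformer

**Problem setup.** SFT compares $z_j$ with the fixed label $\tilde z_j(\mathbf x)$. Given the prefix, the hinge loss of Lyu et al. equals $\mathbb E[1-z_j\tilde z_j]$. We therefore replace $r_j$ by $z_j\tilde z_j$ and use the same update. With teacher forcing, each $z_j$ is sampled from the ground-truth prefix. Without teacher forcing, it is sampled from the model's own prefix.

**Intuitive analysis.** The label can be inconsistent with a generated prefix only if one of the two relevant tokens is wrong. Earlier mistakes thus act as corrupted rewards for later gates. Each gate tolerates finitely many corruptions, so we can argue by induction on depth.

**Theorem 3.4 (Learnability via SFT).** *Fix any circuit of depth $T$ and any input sequence as in Theorem 3.1. Let $X_j$ be the number of examples with $z_j\ne\tilde z_j$.*

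1. *With teacher forcing, $\mathbb EX_j\le M_j$.*
2. *Without teacher forcing, $\mathbb EX_j\le M(2H+3)^{T-1}$.*

*In both cases, for i.i.d. inputs, $\sum_i\mathbb E[\operatorname{err}(W(i))]\le\sum_j\mathbb EX_j$. Almost surely, $W(i)$ is eventually constant and has zero error.*

For balanced AND and OR trees and constant $\gamma$, part 2 gives $k^{O(1)}\log d$ mistakes per gate. It also gives convergence for serial parity, where Lyu et al. use a filter to suppress the later losses.

### 3.3 Summary of the Learning Dynamics

Under RL and under teacher forcing, every label is correct for the prefix on which it is used. Each column then obeys its own mistake bound, whatever the other columns do. Without teacher forcing, mistakes pass from a gate to the gates that read it.

**Where RL is stronger.** A verifier can judge prefixes that the data almost never produce. Fixed labels carry no information about such prefixes, whichever optimizer is used.

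**Proposition 3.5 (RL versus SFT).** *Let $d>k\ge2$, and compute $k$-AND along a path of $k-1$ gates. Any learner that sees only uniform inputs and their ground-truth chains needs at least $2^k/3$ examples to output the target function exactly with probability $2/3$. RL with exploration needs $O(\log d)$ rollouts.*

This separation concerns correctness on all inputs. It does not concern average error under the training distribution.

## 4 PARITY, AND, and OR from Finitely Many Samples

### 4.1 PARITY

Since $uv=\mathrm{OR}(\mathrm{AND}(u,v),\mathrm{NOR}(u,v))$, $k$-PARITY has a circuit of $3(k-1)$ threshold gates. With this chain, Theorem 3.2 learns it exactly from $O(\log d)$ rollouts. With the usual chain of parity gates, recovery needs no exploration.

**Theorem 4.1 (Recovery without exploration).** *Decompose $k$-PARITY along any binary tree of $k-1$ gates $uv$. Let $\epsilon,\delta\in(0,1/2)$, and use uniform inputs and $\gamma=\epsilon/80$. With probability at least $1-\delta$, (2) holds after*

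1. *$O(\epsilon^{-10}d\log(d/\epsilon)\log(k/\delta))$ examples of SFT with teacher forcing, or*
2. *$O(\delta^{-1}\epsilon^{-10}kd\log(d/\epsilon))$ rollouts of RL.*

In the format of Wen et al. (2025), the input is followed by a constant token $+1$. Each of the next $k$ tokens is the preceding token times a new relevant input bit. One relevant position of every gate is then known, which removes the need to guess.

**Claim 4.2.** *In this format, use uniform inputs, teacher forcing and $\gamma=1/320$, and select $s=z_{j-1}$ in step 1. For every $k\le d$, after $O(\log(d/\delta))$ examples, greedy decoding with the averaged attention is correct on all inputs with probability at least $1-\delta$.*

For general distributions, exact gradients do not suffice even for one gate.

**Proposition 4.3 (Failure of the exact gradient).** *Let $d\ge6$, and consider the gate $x_1x_2$ with the activation $\xi^2$ of Lyu et al. There is an input distribution on which the separation condition fails. On this distribution, exact gradient ascent and exact sign gradient ascent from $W=\mathbf 1$ keep $\mathcal R\le1/2$ forever, for all positive step sizes.*

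### 4.2 AND and OR

For $k$-AND and $k$-OR, Theorem 3.2 uses $O(\log d)$ rollouts. The one-update method needs exponentially many in $k$.

**Claim 4.4.** *Take the balanced tree, mask and activation of Lyu et al. for $k$-AND or $k$-OR, with uniform inputs and $k\ge16$. Estimate their policy gradient at $W=\mathbf 1$ from $n\le e^{k/32}/4$ rollouts and take one sign step. With probability at least $1/2$, some column remains at $\ell_1$ distance at least $1$ from its target.*

## 5 Discussion

Separation of the expected gradient is not needed for learning with process rewards. One attention head learns an arbitrary circuit from single rollouts, on arbitrary inputs. For threshold gates, each mistake gives definite progress. For parity gates, a suitably randomized update succeeds even when the expected gradient points the wrong way. For exact learning, feedback on generated prefixes can be exponentially more informative than ground-truth chains. Appendix A lists what remains open.

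## References

- Angluin, D., Aspnes, J., Chen, J., and Wu, Y. Learning a circuit by injecting values. *JCSS*, 2009.
- Auer, P. and Warmuth, M. Tracking the best disjunction. *Machine Learning*, 1998.
- Chen, Y. and Eldan, R. Localization schemes: A framework for proving mixing bounds for Markov chains. *FOCS*, 2022.
- Doron-Arad, I., Mehalel, I., and Mossel, E. A theory of online learning with autoregressive chain-of-thought reasoning. arXiv:2605.06819, 2026.
- Hu, J. Y.-C., Zhang, X., Su, M., Song, Z., and Liu, H. Minimalist softmax attention provably learns constrained Boolean functions. arXiv:2505.19531, 2025.
- Huang, Y., Zhu, H., Wang, Z., Jiao, J., Russell, S., Sojoudi, S., and Mei, S. Transformers provably learn to internalize chain-of-thought. arXiv:2605.28600, 2026.
- Kim, J. and Suzuki, T. Transformers provably solve parity efficiently with chain of thought. *ICLR*, 2025.
- Kivinen, J. and Warmuth, M. Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*, 1997.
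- Laskey, M., Lee, J., Fox, R., Dragan, A., and Goldberg, K. DART: Noise injection for robust imitation learning. *CoRL*, 2017.
- Littlestone, N. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 1988.
- Lyu, B., Jia, Y., Cai, X., and Zhu, Z. Transformers with RL or SFT provably learn sparse Boolean functions, but differently. *ICML*, 2026. arXiv:2511.17852.
- Malach, E. Auto-regressive next-token predictors are universal learners. *ICML*, 2024.
- Mousavi-Hosseini, A. and Erdogdu, M. A. Post-training with policy gradients: Optimality and the base model barrier. arXiv:2603.06957, 2026.
- Nishikawa, N. and Suzuki, T. Reinforcement learning for hierarchical reasoning rewards: Minimax-optimal rates with transformers. arXiv:2610.08561, 2026.
- Rivest, R. and Sloan, R. Learning complicated concepts reliably and usefully. *AAAI*, 1988.
- Ross, S., Gordon, G., and Bagnell, J. A. A reduction of imitation learning and structured prediction to no-regret online learning. *AISTATS*, 2011.
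- Tsilivis, N., Joshi, N., Medvedev, M., Kempe, J., and Srebro, N. Learning through internalization. arXiv:2606.20937, 2026.
- Wei, J., et al. Chain-of-thought prompting elicits reasoning in large language models. *NeurIPS*, 2022.
- Wen, K., Zhang, H., Lin, H., and Zhang, J. From sparse dependence to sparse attention: Unveiling how chain-of-thought enhances transformer sample efficiency. *ICLR*, 2025. arXiv:2410.05459.
- Wies, N., Levine, Y., and Shashua, A. Sub-task decomposition enables learning in sequence to sequence tasks. *ICLR*, 2023.
- Williams, R. J. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 1992.

# Appendix

Appendices A–C cover limitations, two questions about feedback, and related work. Appendix D proves the RL results, Appendix E the SFT results, and Appendix F the results of Section 4.

## A Limitations and Future Directions

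The attention is positional and the feedforward layer is fixed. The guarantees apply to the update of Section 3.1, and not to the unmodified method of Lyu et al. The constants are large and have not been optimized.

We do not know whether the near-linear bound for parity gates is necessary for updates of this form. Nor do we know whether SFT without teacher forcing must be exponential in the depth. The corruption bound for parity gates is weak, since each corruption may cost a full restart.

## B FAQ

**Q: Is a reward needed for every token?**

**A:** We use per-token rewards, as in the serial setting of Lyu et al. Their tree setting sums the same rewards within each level. For the whole-chain bound of Theorem 3.1, it suffices to know the first wrong position and update only that column. Every imperfect rollout then causes one sound update, and Lemma D.2 applies.

**Q: Do these results apply to final-answer rewards?**

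**A:** No. They use intermediate feedback, so they are consistent with the negative result of Lyu et al. for parity with final rewards.

## C Related Works

**Learning from intermediate values.** That intermediate labels make circuits learnable goes back to Rivest and Sloan (1988). Wies et al. (2023) and Malach (2024) prove versions for recurrent and linear autoregressive models. Doron-Arad et al. (2026) study CoT mistake bounds for general hypothesis classes. Winnow on $O(N^2)$ explicit pair features learns any two-bit gate with $O(\log N)$ mistakes. Our question is what sign gradient training achieves within the attention model, which has fewer than $N$ logits per gate.

**Transformers.** Hu et al. (2025) study AND and OR with teacher forcing. Huang et al. (2026) and Tsilivis et al. (2026) study how a parity chain can be absorbed into the weights. Nishikawa and Suzuki (2026) separate on-policy from fixed sampling for smooth hierarchical rewards.

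**Techniques.** The relative-entropy potential is standard for multiplicative updates (Kivinen and Warmuth, 1997), and weight floors appear in Auer and Warmuth (1998). REINFORCE for stochastic neurons is due to Williams (1992). Using online guarantees on self-generated states follows Ross et al. (2011). Our exploration is related to noise injection (Laskey et al., 2017) and value injection (Angluin et al., 2009). The fair bet has the form of a linear tilt in stochastic localization (Chen and Eldan, 2022). We know of no earlier use of it to train attention or to bound mistakes on parity gates.

## D Proofs of Section 3.1

In the lemmas we fix one column and drop the index $j$. Write $\xi^\star=(z_a+z_b)/2$.

### D.1 Formulation of the Policy Gradient

For $\zeta\in(0,1)$, let $h_\zeta(u)=(1-\zeta)h(u)+\zeta(2+u)/4$. On $[-1,1]$ this function takes values in $(0,1)$ and has a positive derivative. At a kink we use either one-sided derivative.

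**Lemma D.1.** *With activation $h_\zeta$ and a fixed prefix, $\mathbb E\hat g=\nabla\mathbb Er$. Adding $\gamma\operatorname{sign}(\hat g)$ to the logits changes the attention exactly as step 2 does when $r=-1$, and does nothing when $r=1$. Runs with $h_\zeta$ and with $h$ can be coupled to agree for $n$ rollouts with probability at least $1-2Kn\zeta$.*

*Proof.* Let $f_s\in\{0,1\}$ indicate that neuron $s$ fires. These indicators are independent and determine $r$. The score-function identity gives
$$
\nabla\mathbb Er=\mathbb E\Big[(r-1)\sum_{s\in S}\nabla\ln\Pr[f_s]\Big]=\mathbb E\hat g .
$$
Since $\partial\xi/\partial W_p=\sigma^p(z_p-\xi)$, coordinate $p$ of $\nabla\ln\Pr[f_s]$ is a positive multiple of $(2f_s-1)s(z_p-\xi)$.

If $r=1$, then $\hat g=0$. Suppose $r=-1$. If the visible tokens are not all equal, then $|\xi|<1$, so $\operatorname{sign}(\hat g_p)=-(2f_s-1)sz_p=\omega z_p$. If they are all equal, then $\hat g=0$ and step 2 shifts all logits equally. Neither changes the attention.

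The coupling follows from $|h_\zeta-h|\le\zeta$ and a union bound over at most $2Kn$ neuron samples. ∎

### D.2 The Mistake Bound for One Column

Call an update *sound* if the sampled token differs from $\phi(z_a,z_b)$, and *spurious* otherwise.

**Lemma D.2.** *Start a column from uniform attention. Its prefixes may depend arbitrarily on the past. The decision to update may also depend on the sampled token, but is made before step 1. Let $U$ and $C$ count the sound and spurious updates, and let $M,H$ be the constants of this gate.*

1. *For a threshold gate, $U\le M+HC$.*
2. *For a parity gate, $\mathbb EU\le M+H\,\mathbb EC$. If no update is spurious, then $\Pr[U\ge t\lceil2M\rceil]\le2^{-t}$ for all integers $t\ge1$.*

*Proof.* Let $G=2\sqrt{\sigma^a\sigma^b}\le1$ and $\mu=\alpha/N$. Initially $G\ge2/N\ge\mu$.

**Step (i): the effect of one update.** The sign step multiplies $G$ by
$$
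\Lambda=\frac{e^{\gamma\omega\xi^\star}}{\sum_p\sigma^pe^{\gamma\omega z_p}}=\frac{e^{\gamma\omega\xi^\star}}{\cosh\gamma+\omega\xi\sinh\gamma}.
$$
The numerator and denominator both lie in $[e^{-\gamma},e^\gamma]$. By Hoeffding's lemma, the denominator is at most $\exp(\gamma\omega\xi+\gamma^2/2)$. Hence
$$
|\ln\Lambda|\le2\gamma,\qquad \ln\Lambda\ge\gamma\omega(\xi^\star-\xi)-\gamma^2/2. \tag{3}
$$
The floor raises every score to at least $\mu$, and the softmax then divides by a number in $[1,1+\alpha]$. The new value $G'$ therefore satisfies
$$
G'\ge G\Lambda e^{-\alpha},\qquad G'\ge\frac{2\mu}{1+\alpha}\ge\mu. \tag{4}
$$

**Step (ii): updates with a known direction.** Consider a sound update of either of the following kinds.

- *A neuron $s_0$ fired wrongly.* Then $s_0\xi>\gamma$ and $s_0\xi^\star\le0$. If $s=s_0$ is selected, then $\omega=-s_0$. If the silent neuron $s=-s_0$ is selected, again $\omega=-s_0$.
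- *The neuron $s$ of a threshold gate wrongly stayed silent.* Then $\omega=s=\xi^\star$ and $s\xi<1-\gamma$.

In both cases $\omega(\xi^\star-\xi)>\gamma$. Since $\alpha\le\gamma^2/4$, (3) and (4) give
$$
\ln G'-\ln G\ge\gamma^2/4. \tag{5}
$$
Every sound update of a threshold gate is of one of these kinds. A spurious update lowers $\ln G$ by at most $2\gamma+\alpha$. As $\ln G$ starts above $-\ln N$ and never exceeds $0$,
$$
U\gamma^2/4-C(2\gamma+\alpha)\le\ln N
$$
holds for the counts at every finite time. This proves part 1.

**Step (iii): the fair bet.** In the remaining kind of sound update, both neurons of a parity gate are silent although $z_a=z_b$. Then $\xi^\star\in\{\pm1\}$ and $\omega=s$. Since neuron $\xi^\star$ is silent, $u:=\xi\xi^\star<1-\gamma$.

Condition on everything before $s$ is drawn, and put $v=s\xi^\star$. Define two distributions on $\{\pm1\}$ by
$$
P(v)=\frac{1+v\tau u}2,\qquad Q(v)=\frac{1+v\tau}2 .
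$$
By the choice of $\pi$, the variable $v$ has law $P$. Moreover,
$$
\Lambda=\frac{\cosh\gamma+v\sinh\gamma}{\cosh\gamma+vu\sinh\gamma}=\frac{Q(v)}{P(v)}.
$$
The total variation distance between $P$ and $Q$ is $\tau(1-u)/2\ge\tau\gamma/2$. By Pinsker's inequality and $\tau^2\ge\gamma^2/2$, both $\mathrm{KL}(P\|Q)$ and $\mathrm{KL}(Q\|P)$ are at least $\tau^2\gamma^2/2\ge\kappa$.

Put $\beta=1/L\le1$, so that $\beta\kappa=2\alpha$. Using Jensen's inequality under $Q$ for the second bound, we obtain
$$
\mathbb E[-\ln\Lambda]\ge\kappa,\qquad
\mathbb E\Lambda^{1+\beta}=\mathbb E_Q\Lambda^\beta\ge e^{\beta\,\mathrm{KL}(Q\|P)}\ge e^{2\alpha}\ge e^{(1+\beta)\alpha}. \tag{6}
$$

**Step (iv): a bounded potential.** Define
$$
F(G)=(4G/\mu)^{1+\beta}-\ln G .
$$
For $G\ge\mu/2$ we have $dF/d\ln G=(1+\beta)(4G/\mu)^{1+\beta}-1\ge1$. By (5), an update from Step (ii) therefore increases $F$ by at least $\gamma^2/4\ge\kappa$.

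For an update from Step (iii), note that $G\Lambda e^{-\alpha}\ge\mu e^{-2\gamma-\alpha}\ge\mu/2$. Monotonicity of $F$, (4) and (6) give
$$
\mathbb EF(G')\ge(4G/\mu)^{1+\beta}e^{-(1+\beta)\alpha}\,\mathbb E\Lambda^{1+\beta}-\ln G+\alpha+\mathbb E[-\ln\Lambda]\ge F(G)+\kappa .
$$
Thus every sound update increases $F$ by at least $\kappa$ in conditional expectation.

On $[\mu,1]$, using $L^{1/L}\le e^{1/e}$, we have
$$
0\le F(G)\le F(1)=\Big(\frac{8NL}\kappa\Big)^{1+1/L}=\frac{8NL}\kappa\,e\,L^{1/L}\le\frac{32NL}\kappa=\kappa M .
$$
In particular, a spurious update lowers $F$ by at most $\kappa M$. Let $U_n,C_n$ be the counts in the first $n$ rounds. Summing the expected increments gives $\kappa\,\mathbb EU_n-\kappa M\,\mathbb EC_n\le\kappa M$. Letting $n\to\infty$ proves the expectation bound.

This argument works from any starting point with $G\ge\mu$. If no update is spurious, Markov's inequality shows that, given any history, $\lceil2M\rceil$ further updates occur with probability at most $1/2$. Applying this $t$ times proves the tail bound. ∎

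### D.3 Proof of Theorem 3.1

With correct rewards, every update is sound and $X_j$ equals the number of updates of column $j$. Part 1 follows from Lemma D.2.

For part 2, note that $1-\mathcal R(W)=\frac2K\sum_j\Pr[r_j=-1]$. If a rollout differs from the ground truth, its first differing token has $r_j=-1$. Hence $\operatorname{err}(W)\le\sum_j\Pr[r_j=-1]$. Summing over rollouts and using part 1 gives both inequalities. Almost surely, the number of updates and $\sum_i\operatorname{err}(W(i))$ are both finite. So the weights are eventually constant, and their error is zero.

For part 3, split $C_j$ into $C'$ concealed mistakes and $C''$ false alarms. The spurious updates are the false alarms, and $X_j=U+C'$. Lemma D.2 and $H_j\ge1$ give the claim. ∎

### D.4 From Few Mistakes to Correct Attention

Call a distribution of prefixes *$c$-rich* for a column if each of the following events has probability at least $c$:

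- **(R1)** $z_a=z_b\in S$ and $z_p\ne z_{p'}$, for any distinct $p,p'\in V$ with $\{p,p'\}\ne\{a,b\}$;
- **(R2)** $z_a\ne z_b$ and $z_p\in S$, for any $p\in V$.

Let $q(\mathbf z)$ be the probability that the token sampled on the prefix $\mathbf z$ differs from $\phi(z_a,z_b)$.

**Lemma D.3.** *Under a $c$-rich distribution, $\|\sigma-\sigma^\star\|_1\le\frac{10}c\big(\gamma+\sqrt{\mathbb Eq}\big)$.*

*Proof.* Let $\rho(\xi)=\max\{0,\max_{s\in S}s\xi\}$ and $D=|\rho(\xi)-\rho(\xi^\star)|\in[0,1]$. Some neuron fires with probability $h(\rho(\xi))$, and $\rho(\xi^\star)\in\{0,1\}$ indicates whether one should fire. Thus $q$ equals $h(D)$ or $1-h(1-D)$.

Since $w^2\le h\le w$ and $w(1-D)=1-w(D)$, in both cases $q\ge w(D)^2\ge\max\{0,D-\gamma\}^2$. Hence $\mathbb ED\le\gamma+\sqrt{\mathbb Eq}$. Put $D_0=\mathbb ED/c$. It remains to show that $\|\sigma-\sigma^\star\|_1\le10D_0$.

We first bound the irrelevant mass $\theta=1-\sigma^a-\sigma^b$. When $z_a=z_b\in S$,
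$$
D\ge1-|\xi|\ge\frac{1-\xi^2}2=\sum_{p,p'}\sigma^p\sigma^{p'}\mathbf 1[z_p\ne z_{p'}].
$$
Partition $V$ into the class $\{a,b\}$ and singletons, and let $\nu_l$ be the attention masses of the classes. By (R1),
$$
D_0\ge1-\sum_l\nu_l^2\ge1-\max_l\nu_l .
$$
If $\{a,b\}$ is a heaviest class, then $\theta\le D_0$. Otherwise some $p\notin\{a,b\}$ has $\sigma^p\ge1-D_0$. On the event (R2) for this $p$, we have $D\ge z_p\xi\ge2\sigma^p-1$. Hence $D_0\ge1-2D_0$, so $D_0\ge1/3$. In either case $\theta\le3D_0$.

Assume without loss of generality that $\sigma^a\ge\sigma^b$. On the event (R2) for $p=a$, we have $D\ge z_a\xi\ge\sigma^a-\sigma^b-\theta$. Hence $\sigma^a-\sigma^b\le\theta+D_0$. Finally,
$$
\|\sigma-\sigma^\star\|_1\le(\sigma^a-\sigma^b)+2\theta\le10D_0 . \qquad∎
$$

**Lemma D.4.** *Suppose that in each round $i$, given the past, the prefix distribution is $c$-rich. Let $q_i$ be the conditional mean of $q$, and suppose the column is updated with conditional probability at least $q_i/2$. Suppose also that its total number of updates is at most $U_0$ with probability at least $1-\delta'$. If $\gamma=c\epsilon/20$ and*
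$$
n\ge4\gamma^{-2}\big(U_0+\ln(1/\delta')\big),
$$
*then $\|\bar\sigma-\sigma^\star\|_1\le\epsilon$ with probability at least $1-2\delta'$.*

*Proof.* Let $I_i$ indicate an update in round $i$. Then
$$
\mathbb E[e^{-I_i}\mid\text{past}]\le1-(1-e^{-1})q_i/2\le e^{-q_i/4}.
$$
So $\exp\sum_{i<n}(q_i/4-I_i)$ has expectation at most $1$. By Markov's inequality and a union bound, with probability at least $1-2\delta'$,
$$
\sum_{i<n}q_i\le4\big(U_0+\ln(1/\delta')\big)\le n\gamma^2 .
$$
By convexity of the norm, Lemma D.3 and concavity of the square root,
$$
\|\bar\sigma-\sigma^\star\|_1\le\frac{10}c\Big(\gamma+\sqrt{\tfrac1n\textstyle\sum_{i<n}q_i}\Big)\le\frac{20\gamma}c=\epsilon . \qquad∎ \tag{7}
$$

### D.5 Proof of Theorem 3.2

Given the past and all earlier tokens, every token takes each value with probability at least $1/4$. Each event in (R1) and (R2) is implied by some assignment to at most four positions. The prefix distributions are therefore $c$-rich with $c=4^{-4}$, and $\gamma=c\epsilon/20$.

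A column is updated with conditional probability exactly $q_i/2$, and all updates are sound. Put $\delta'=\delta/(2K)$. By Lemma D.2, we may take $U_0=M_j$ for a threshold gate and $U_0=\lceil2M_j\rceil\lceil\log_2(1/\delta')\rceil$ for a parity gate. Lemma D.4 and a union bound over the columns give (2) with the stated values of $n$.

Suppose (2) holds with $\epsilon=1/4$. On every prefix, $D\le|\xi-\xi^\star|\le1/4$. Since $w(1/4)\le1/4$ and $w(3/4)\ge3/4$,
$$
q\le\max\{w(1/4),\,1-w(3/4)^2\}\le7/16<1/2 .
$$
Greedy decoding thus evaluates every gate correctly. ∎

### D.6 Proof of Proposition 3.3

For part 1, let $\ell=\lfloor\log_2(d/K-1)\rfloor=\Omega(\log d)$. Form $K$ disjoint blocks of input positions. Each block has one *anchor* and $2^\ell$ *candidates* indexed by $\{0,1\}^\ell$. Gate $j$ is the AND of the anchor of block $j$ and an independent, uniformly random candidate $c_j$ of that block.

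For each gate $j$ and $t\in[\ell]$, define an input $\mathbf x^{j,t}$. It equals $+1$ at the anchor of block $j$ and at those candidates of block $j$ whose $t$-th bit is $1$. It equals $-1$ elsewhere. Its ground-truth chain encodes exactly the $t$-th bit of $c_j$, and these $K\ell$ bits are independent and uniform.

Give each $\mathbf x^{j,t}$ probability $4\epsilon/(K\ell)$, and put the remaining mass on $(-1,\dots,-1)$. If $n<K\ell/(8\epsilon)$, each $\mathbf x^{j,t}$ is unseen with probability greater than $1/2$. On an unseen input of this kind, the learner errs with probability at least $1/2$. Its expected error, averaged over the circuits, therefore exceeds $\epsilon$.

For part 2, let one gate have a uniformly random pair of relevant positions, and fix the other gates. Given the inputs and the learner's random coins, the output depends on $n$ label bits, so it takes at most $2^n$ values. Distinct targets are at $\ell_1$ distance at least $1$, so each output is within $1/4$ of at most one target. The success probability is at most $2^n/\binom d2$. ∎

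## E Proofs of Sections 3.2 and 3.3

### E.1 Proof of Theorem 3.4

With teacher forcing every update is sound, so Lemma D.2 gives part 1.

Without teacher forcing, $X_j=U_j+C_j$, where $U_j$ and $C_j$ count the sound and spurious updates of column $j$. A spurious update has $z_j=\bar z_j\ne\tilde z_j$. This forces $z_{a_j}\ne\tilde z_{a_j}$ or $z_{b_j}\ne\tilde z_{b_j}$. Hence $C_j\le X_{a_j}+X_{b_j}$, where $X_p=0$ at input positions. By Lemma D.2,
$$
\mathbb EX_j\le M+(H+1)\big(\mathbb EX_{a_j}+\mathbb EX_{b_j}\big).
$$
At depth one this is at most $M$. At depth $t\ge2$, induction bounds it by
$$
M+(2H+2)M(2H+3)^{t-2}\le M(2H+3)^{t-1}.
$$
This proves part 2.

Let $q_j$ be the function $q$ of column $j$. With or without teacher forcing, the probability that all sampled tokens match their labels is
$$
\mathbb E_{\mathbf x}\prod_j\big(1-q_j(\tilde{\mathbf z}(\mathbf x))\big)=1-\operatorname{err}(W). \tag{8}
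$$
A union bound gives $\sum_i\mathbb E[\operatorname{err}(W(i))]\le\sum_j\mathbb EX_j$. The almost sure statement follows as in Appendix D.3. ∎

### E.2 Proof of Proposition 3.5

Consider two paths that both compute the AND of $x_1,\dots,x_{k-1}$ in the same way. The last gate of the first path reads $x_k$, and that of the second reads $x_{k+1}$. They compute different functions.

Their chains differ only when $x_1=\dots=x_{k-1}=1$ and $x_k\ne x_{k+1}$, which has probability $2^{-k}$. The laws of $n$ examples are therefore within total variation distance $n2^{-k}$. Success with probability $2/3$ on both targets requires distance at least $1/3$.

The RL bound is Theorem 3.2 with $\epsilon=1/4$, $\delta=1/3$ and $N\le2d$. ∎

## F Proofs of Section 4

### F.1 PARITY

**Proof of Theorem 4.1.** We first show that ground-truth prefixes are $1/4$-rich. Each token is a character $\tilde z_p=\prod_{i\in A_p}x_i$. The sets $A_p$ are distinct and nonempty, and any two are nested or disjoint.

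Suppose $p,p'<j$ and $A_p\triangle A_{p'}=A_j$. If the two sets were nested, the larger would strictly contain $A_j$. Its position would then come after $j$, which is impossible. So the two sets partition $A_j$. Each lies inside $A_{a_j}$ or $A_{b_j}$, which forces $\{p,p'\}=\{a_j,b_j\}$.

For every other pair, $\tilde z_p\tilde z_{p'}$ and $\tilde z_{a_j}\tilde z_{b_j}$ are distinct nonconstant characters, hence independent uniform bits. So the events (R1) have probability $1/4$. The events (R2) have probability $1/2$.

Part 1 now follows from Lemmas D.2 and D.4 as in Appendix D.5, with $c=1/4$ and $N\le2d$.

For part 2, take $n\ge kM/(\delta\gamma^2)$. By Theorem 3.1 and Markov's inequality, $\frac1n\sum_{i<n}\operatorname{err}(W(i))\le\gamma^2$ with probability at least $1-\delta$. By (8), $\mathbb E_{\mathbf x}q_j(\tilde{\mathbf z}(\mathbf x))\le\operatorname{err}(W)$ for every $j$ and $W$. Apply Lemma D.3 to every iterate under the ground-truth distribution, and average as in (7). This gives (2) for all columns at once. ∎

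**Proof of Claim 4.2.** If a neuron fires wrongly, (5) holds for either choice of $s$. If both neurons wrongly stay silent, then $\omega=z_{j-1}=\xi^\star$ and $\omega\xi<1-\gamma$, so (5) holds again. Each column thus has at most $4\gamma^{-2}\ln N$ updates, where $N\le2d+1$.

The first chain token duplicates an input token. In the analysis of later columns, merge these two positions and add their attention scores. This leaves $\xi$ and $\xi^\star$ unchanged on ground-truth prefixes. The visible tokens are now distinct characters, one of which is constant.

For the first gate, the visible sets $A_p$ are singletons or empty, and only the relevant pair has symmetric difference $A_j$. For later gates, no visible set equals $A_j$, so pairs containing the empty set do not give $A_j$. The preceding proof covers the other pairs. The merged prefix distributions are therefore $1/4$-rich.

Apply Lemma D.4 to the merged scores with $\epsilon=1/4$ and $\delta'=\delta/(2k)$. After $O(\log(d/\delta))$ examples, with probability at least $1-\delta$, every column has $|\xi-\xi^\star|\le1/4$ on every ground-truth prefix. By the calculation in Appendix D.5 and induction along the chain, greedy decoding is correct. ∎

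**Proof of Proposition 4.3.** Let $x_1$ be uniform, and let $x_1x_2$ be independent of $x_1$ with mean $1/2$. Let $x_3=\dots=x_d$ be one further independent uniform bit. With $\theta=\sum_{p\ge3}\sigma^p$,
$$
\mathcal R=\mathbb E[x_1x_2(2\xi^2-1)]=(\sigma^1)^2+(\sigma^2)^2+4\sigma^1\sigma^2+\theta^2-\tfrac12 .
$$
Suppose $\sigma^1=\sigma^2=v\le1/6$, as holds initially. The derivative of $\mathcal R$ with respect to $\sigma^p$ is $6v$ at the relevant positions and $2(1-2v)>6v$ at the others. Separation requires the opposite inequality.

The logit gradient is $\sigma^p\big(\partial_p\mathcal R-\sum_{p'}\sigma^{p'}\partial_{p'}\mathcal R\big)$. It is therefore equal and negative at positions $1,2$, and positive elsewhere. Both methods preserve $\sigma^1=\sigma^2$ and decrease $v$. At every iterate, $\mathcal R=\frac12-4v+10v^2\le\frac12$. ∎

### F.2 AND and OR

**Proof of Claim 4.4.** We treat AND. Negating all tokens gives the OR case.

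In the mask of Lyu et al., each level of the tree sees only the preceding level. Let $\bar x$ be the mean of the input bits. Given $\mathbf x$, the $k/2$ first-level tokens are independent, and each equals $+1$ with probability $\max\{\bar x,0\}$.

By Hoeffding's inequality, $\Pr[\bar x\ge1/4]\le e^{-d/32}$. Given an input with $\bar x<1/4$, the probability that at least half of the first-level tokens equal $+1$ is at most $e^{-k/16}$. Outside these events, every second-level position has $\xi<0$ and outputs $-1$.

By a union bound, all second-level tokens equal $-1$ in all $n$ rollouts with probability at least $1-2ne^{-k/32}\ge1/2$. Every third-level column then has $\partial\xi/\partial W_p=\sigma^p(z_p-\xi)=0$ in every rollout, so its estimated gradient vanishes. Its attention stays uniform on $k/4$ positions, at $\ell_1$ distance $2(1-8/k)\ge1$ from the target. ∎
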